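# Exact Spectral Partitioning of Uniform Hypergraphs without an Eigen-gap: A Sharp Separation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghoshdastidar and Dukkipati (2014) bounded the error of a tensor-based spectral method under the planted partition model for $m$-uniform hypergraphs. Their theorem needs a dense hypergraph and a $k$-th population eigenvalue of order at least $n^{m-1}$. We remove the eigenvalue condition and determine how far apart the clusters must be, including the leading constant. For $m\ge3$, and under mild conditions on sizes and sparsity, a polynomial-time algorithm recovers the partition exactly once the separation of every two clusters exceeds
$$(1+\varepsilon)\sqrt{(m-1)!\,(m-1)^{m-1}/m^m}\;\sigma^2n^{m/2},$$
where $\sigma^2$ bounds the variance of a hyperedge. The connectivity tensor is unknown and may have any rank and condition number. The number of clusters may be as large as $n^{1-o(1)}$. With $1-\varepsilon$ in place of $1+\varepsilon$, and $n^{\gamma}\le k\le n^{1/2-\gamma}$, there are models in which polynomials of degree $n^{\Omega(1)}$ do asymptotically no better than a constant guess.

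## 1 Introduction

Spectral partitioning encodes the relations among nodes in a matrix and reads the clusters from its leading eigenvectors. For a hypergraph there are two standard choices of this matrix.

**Example 1.** One may count the hyperedges through each pair of nodes. This projection is well understood [2, 3, 4, 5], and it leads to optimal exact recovery when the pairwise counts distinguish the clusters. For a general connectivity tensor these counts can have a constant mean.

**Example 2.** One may flatten the affinity tensor into an $n\times n^{m-1}$ matrix, which discards nothing. Ghoshdastidar and Dukkipati [1] proved the first consistency theorem for this approach. Ke, Shi and Xia [6] extended it to sparse hypergraphs, again under a full-rank assumption.

For tensor block models with independent entries, later work replaced the rank assumption by separation between clusters. Exact recovery was proved by Han *et al.* [7] for sub-Gaussian noise and by Zhou and Chen [8] for heteroskedastic noise. Välimaa and Leskelä [9] proved weak consistency for well-separated clusters at density $\rho\gg k^{3/2}n^{-m/2}$, in a range where $k\ll n^{1/3}$. Low-degree bounds support the exponent $m/2$ [10], and related bounds are known for Gaussian mixtures [11]. These results do not locate a sharp threshold. Sharp transitions are known for the flattening of Gaussian tensors of fixed rank [12, 13], but they concern that particular method; see [14] for ways of trading time against signal strength.

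This paper makes the following contributions.

**(1)** We prove exact recovery above an explicit separation threshold, with no assumption on the spectrum (Theorem 1).

**(2)** For $m\ge 3$ and clusters that are not tiny, we show that the first of the three hypotheses in [1, Theorem 1] already permits exact recovery. We also lower the density $k^{3/2}n^{-m/2}$ to $kn^{-m/2}$ when there are many clusters (Corollaries 2 and 3).

**(3)** We show that low-degree polynomials cannot improve the constant, even when the connectivity tensor is known (Theorem 4).

Several ingredients are borrowed. Our diagrams are the melonic diagrams of random tensor theory, whose Fuss–Catalan enumeration appears in [15]. Spectral methods built from tensor networks appear in [16, 17], and self-avoiding sums computed by colour coding in [18, 19]. The lower bound starts from the cumulant inequality of Schramm and Wein [20]. The step that removes the eigen-gap is Lemma 8, which we prove by complex interpolation in the manner of Stein [21].

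## 2 Planted partitions and separation of clusters

An unknown map $\psi:[n]\to[k]$ divides the nodes into $k\ge2$ clusters. Their sizes $s_1,\dots,s_k$ range from $s_{\min}$ to $s_{\max}$. Let $Z\in\{0,1\}^{n\times k}$ be the assignment matrix, and let $B$ be a symmetric tensor of order $m$ and dimension $k$ with entries in $[0,1]$. Each $m$-set $\{i_1,\dots,i_m\}$ is a hyperedge independently with probability $B_{\psi_{i_1}\dots\psi_{i_m}}$. We observe the affinity tensor $A$, and we never use its entries with repeated indices. Let $\sigma^2>0$ be an upper bound on all the variances $B_{a_1\dots a_m}(1-B_{a_1\dots a_m})$.

Write $\widehat B\in\mathbb R^{k\times k^{m-1}}$ for the flattening of $B$. The analysis in [1] rests on the smallest eigenvalue $\lambda_k(C_n)$ of
$$C_n=(Z^TZ)^{1/2}\,\widehat B\,(Z^TZ)^{\otimes(m-1)}\,\widehat B^T(Z^TZ)^{1/2}.$$
We use instead the *separation*
$$\Gamma_n=\min_{a\ne b}\ \frac{s_as_b}{s_a+s_b}\sum_{j_2,\dots,j_m}s_{j_2}\cdots s_{j_m}\,(B_{aj_2\dots j_m}-B_{bj_2\dots j_m})^2 .$$
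This is the least cost of merging two clusters in the sense of Ward [22]. If $u_{ab}$ is the unit vector along $e_a/\sqrt{s_a}-e_b/\sqrt{s_b}$, then
$$\Gamma_n=\min_{a\ne b}u_{ab}^TC_nu_{ab}\ \ge\ \lambda_k(C_n).\tag{1}$$

The two sides can be very different. For instance, take labels $(a,x)$ with $x=\pm1$ and probabilities $\rho+\beta x_1\cdots x_mG_{a_1\dots a_m}$, where $G$ is a generic symmetric tensor. The clusters are separated, but $C_n$ has rank at most $k/2+1$. A slight perturbation then creates arbitrarily small nonzero eigenvalues and hardly changes $\Gamma_n$. So separation does not allow one to estimate the whole singular subspace first and cluster afterwards.

## 3 Partitioning algorithm and its consistency

Fix $m\ge3$ and $\varepsilon\in(0,1]$. Put
$$c_m=\sqrt{\frac{(m-1)!\,(m-1)^{m-1}}{m^m}},\qquad \lambda_*=c_m\sigma^2n^{m/2},$$
$$L=\lceil(\log n)^{1/10}\rceil,\qquad R=\lceil e^{(\log n)^{1/5}}\rceil,\qquad \omega=e^{\sqrt{\log n}}.$$
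The algorithm receives $k$, $\sigma$, $\varepsilon$ and a lower bound $\lambda$ on $\Gamma_n$. Let $\mu=\lambda/\sqrt{1+\varepsilon}$. The constants $\delta,J,t_0,\Lambda$ depend only on $m$ and $\varepsilon$, and are fixed in the proofs of Lemmas 8 and 10. Let $q=\lceil1/\delta\rceil$.

**Blocks.** At random, set aside $O(\log^3n)$ *auxiliary blocks* of $\lfloor n/\log^4n\rfloor$ nodes each. Split all but fewer than $R$ of the other nodes at random into equal *colour classes* $V_1,\dots,V_R$. Their union $V_*$ has $(1-o(1))n$ nodes. For disjoint sets $W_1,\dots,W_m$, let $Y(W_1;W_2,\dots,W_m)$ be the flattening of $A$ on $W_1\times\dots\times W_m$, with rows indexed by $W_1$, multiplied by $\mu^{-1/2}\prod_l(n/|W_l|)^{1/2}$.

**Weights.** Let $w_j=(1-1/m)m^{-j}$ and $f(y)=\sum_{j=0}^Jw_jy^j$. Given an orthogonal projection $\Pi_c$ on each $\mathbb R^{V_c}$, write $F_c=I-\Pi_c$, $\Pi=\bigoplus_c\Pi_c$ and $F=I-\Pi$. For a flattened tensor $Y$ on $V_*$, consider
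$$Q_0=w_0I,\qquad \Sigma_t=FYQ_t^{\otimes(m-1)}Y^TF+\Lambda\Pi,\qquad Q_{t+1}=f(\Sigma_t).\tag{2}$$
We use a self-avoiding version of $(\Sigma_{t_0}/2m)^L$. Its terms are indexed by the following hypergraphs, each with two ordered terminals.

- A *chain* of depth $t+1$ is a sequence of at most $J$ links of depth $t$, glued terminal to terminal. The empty chain is a single vertex, and it is the only chain of depth $0$.
- A *link* of depth $t$ is idle or active. An *idle* link is a single vertex. An *active* link takes an ordered list of $m-1$ disjoint chains of depth $t$, with terminals $(x_l,y_l)$. It adds new terminals $x,y$ and the hyperedges $\{x,x_1,\dots,x_{m-1}\}$ and $\{y,y_1,\dots,y_{m-1}\}$.
- A *diagram* $\tau$ consists of exactly $L$ links of depth $t_0$, glued in sequence. Its weight $w(\tau)$ is $(2m)^{-L}$ times one factor $w_j$ for each chain of length $j$ nested inside these links.

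A diagram with $\ell=\ell(\tau)$ active links has $m\ell+1=O(L)$ vertices. Give them distinct colours from $[R]$, and write $V_x,\Pi_x,F_x$ for the objects with the colour of $x$. The *value* of a sequence of links is the product of their values, and the empty product is $I$. An idle link at $x$ has value $\Lambda\Pi_x$. An active link whose chains have values $v_1,\dots,v_{m-1}$ has value
$$F_x\,Y(V_x;V_{x_1},\dots,V_{x_{m-1}})\,(v_1\otimes\dots\otimes v_{m-1})\,Y(V_y;V_{y_1},\dots,V_{y_{m-1}})^TF_y .$$
Place the value of a diagram in the block given by the colours of its terminals, and set
$$Q=\sum_\tau w(\tau)R^{-m\ell(\tau)}\sum_{\text{injective colourings}}\text{value}\ \in\ \mathbb R^{V_*\times V_*}.\tag{3}$$

**Comparing nodes.** Let $W$ and $O$ be disjoint sets, and let $K\succeq0$ be indexed by $O$. The routine $\mathrm{Compare}(W,O,K)$ repeats the following $\lceil\log n\rceil$ times, each time with unused auxiliary blocks $W_0,\dots,W_{m-1}$.

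1. Put $\widetilde K=K\otimes I$ and $Y_l=Y(W_l;O,W_2,\dots,W_{m-1})$ for $l=0,1$.
2. Let $P$ project onto the $k$ leading left singular vectors of $Y_0\widetilde KY_1^T$. Let $\widehat V$ be an orthonormal basis of the column space of $\widetilde KY_0^TP$.
3. For $i\in W$, let $z_i$ be row $i$ of $(|W|/n)^{1/2}\,Y(W;O,W_2,\dots,W_{m-1})\widehat V$.

Set $\xi=2^{L/4}\sigma\sqrt{k/\lambda}$. The routine returns the graph on $W$ that joins $i$ and $j$ if $\|z_i-z_j\|\le2\xi$ in all but at most a fraction $2/(9q)$ of the repetitions.

---

**Algorithm 1** Reweighted spectral partitioning

1. Draw the blocks. With unused blocks $W_0,\dots,W_m$, put $Y_l=Y(W_l;W_2,\dots,W_m)$ for $l=0,1$. Let $P$ project onto the $k$ leading left singular vectors of $Y_0Y_1^T$. Let $\Pi_c$ project onto the column space of $Y(V_c;W_2,\dots,W_m)Y_0^TP$.
2. Compute $Q$ from (3). Let $K_*$ be the positive semidefinite part of $(Q+Q^T)/2$.
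3. Give an unused block $O_0$ the partition with one part. For $t=1,\dots,\lceil\log n\rceil^2$, partition an unused block $O_t$ into the connected components of
$$\mathrm{Compare}(O_t,V_*,K_*)\ \cap\ \mathrm{Compare}(O_t,O_{t-1},K_{t-1}).$$
Here $K_t$ denotes the projection onto the vectors that are constant on each part of $O_t$.
4. For the last $t$, partition $V_*$ into the components of $\mathrm{Compare}(V_*,O_t,K_t)$.
5. Run steps 1–4 three times, with disjoint sets $[n]\setminus V_*$. Group two nodes together if step 4 of some run does so.

---

The sum (3) has $R^{O(L)}=n^{o(1)}$ terms. Applying Kronecker factors one at a time, the algorithm takes $n^{m+1+o(1)}$ arithmetic operations, where a singular value decomposition is counted at its usual cost. The method of [1] takes $O(n^{m+1})$.

### 3.1 Consistency and its threshold

**Theorem 1.** *Let $m\ge3$, $\varepsilon\in(0,1]$ and $n\ge n_0(m,\varepsilon)$. Suppose that $s_{\min}\ge\omega$ and*
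$$\Gamma_n\ \ge\ \lambda\ \ge\ \max\left\{(1+\varepsilon)\lambda_*,\ \ \lambda_*\sqrt{\frac{k\,s_{\max}}{n\log n}},\ \ \omega\right\}.\tag{4}$$
*Then Algorithm 1 returns the planted partition with probability at least $1-n^{-2}-3(\lambda_*/\lambda)^{2L}$.*

The failure probability tends to zero. The second term in (4) is inactive when no cluster exceeds $\log n$ times the average size. The third is inactive unless $\sigma^2\le n^{-m/2+o(1)}$.

The first hypothesis of [1, Theorem 1] is
$$\delta_n:=\lambda_k(C_n)/\overline{\mathcal D}_n-2n^{m-1}/\underline{\mathcal D}_n>0,$$
where $\underline{\mathcal D}_n\le\overline{\mathcal D}_n$ are the extreme expected row sums of the Gram matrix of the flattening. Under two further hypotheses, that theorem allows $O\big(s_{\max}n^{m+1}\log^2n/(\delta_n\underline{\mathcal D}_n)^2\big)$ errors.

**Corollary 2.** *Let $m\ge3$. If $\delta_n>0$ and $s_{\min}\ge\omega$ for all large $n$, then almost surely Algorithm 1, with $\lambda=n^{m-1}$ and $\sigma=1/2$, makes no error for all large $n$.*

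For nearly equal clusters the threshold takes a simple form. Let $\Delta^2=\min_{a\ne b}k^{-(m-1)}\|\widehat B_{a\cdot}-\widehat B_{b\cdot}\|^2$.

**Corollary 3.** *Let $m\geq 3$. Suppose that all clusters have size $(1+o(1))n/k\ge\omega$ and that $\lambda_*\ge\omega$. If*
$$\Delta^2/\sigma^2\ \ge\ (2+\varepsilon)\,c_m\,k\,n^{-m/2},$$
*then the partition can be recovered exactly in polynomial time with probability $1-o(1)$.*

When the entries of $B$ are at most $\rho$ and $\Delta\asymp\rho$, it suffices that $\rho\ge C\max\{k,\omega\}n^{-m/2}$. For $k\ge\omega$ this gains a factor $\sqrt k$ over the rate in [9], admits $k$ up to $n^{1-o(1)}$, and gives exact recovery in place of weak consistency. For bounded $k$, the guarantees in [8, 9] reach densities lower by a factor $n^{o(1)}$.

**Theorem 4.** *Fix $m\ge3$, $\varepsilon\in(0,1)$ and $\gamma>0$. There is $c>0$ such that the following holds for large $n$. Let $n^\gamma\le k\le n^{1/2-\gamma}$ and $kn^{-m/2}\log^2n\le\rho\le1/2$, and let the labels $\psi_i$ be independent and uniform. Then there is a deterministic symmetric $B$, with all entries $(1+o(1))\rho$, such that:*

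1. *With probability $1-o(1)$, all clusters have size $(1+o(1))n/k$ and $\Gamma_n=(1-\varepsilon+o(1))\lambda_*$. Here $\sigma^2$ is the largest variance.*
2. *Every polynomial $p$ of degree at most $n^c$, even one depending on $B$, satisfies*
$$\mathsf E\big(p(A)-\mathbf 1\{\psi_1=\psi_2\}\big)^2\ \ge\ (1-n^{-1/2})\operatorname{Var}\big(\mathbf 1\{\psi_1=\psi_2\}\big).$$

Theorem 4 is unconditional as a statement about polynomials. It is evidence, and not a proof, that all efficient algorithms fail. It also concerns the worst case over $B$: models with an informative pairwise projection can be much easier.

## 4 Analysis of the algorithm

We assume the hypotheses of Theorem 1 and study one run. The notation $\widetilde O$ hides fixed powers of $\log n$, and "w.h.p." means with probability $1-n^{-3+o(1)}$. Put $\zeta=\omega^{-1/6}$. For every constant $C$,
$$(\log n)^C\ll2^{L},\qquad(\log n)^{CL}\ll R,\qquad R^{CL}\zeta\to0 .$$
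We have $k\le n/\omega$. Hence $ks_{\max}$ is at most both $n^2/\omega$ and $(\lambda/\lambda_*)^2n\log n$. Taking the geometric mean and using $m\ge3$ gives
$$\sigma^2n\le\sigma^2ks_{\max}\le\zeta^2\lambda,\qquad\text{so that}\qquad \sigma\sqrt n+1\le2\zeta\sqrt\lambda.\tag{5}$$

Let $U=Z(Z^TZ)^{-1/2}$. Let $U_W$ consist of its rows in $W$, multiplied by $(n/|W|)^{1/2}$, and put $U_*=U_{V_*}$. Each cluster has at least $\omega/(2R)$ nodes in each block in expectation. By Chernoff's bound for sampling without replacement, w.h.p.
$$\|U_W^TU_W-I\|\le\zeta\quad\text{for every block or colour class }W,\text{ and for }W=V_*.\tag{6}$$
We fix such blocks. Define
$$T=\mu^{-1/2}(Z^TZ)^{1/2}\,\widehat B\,\big((Z^TZ)^{1/2}\big)^{\otimes(m-1)},\qquad r_{ab}=u_{ab}^TT .$$
Then $T$ is the flattening of a symmetric tensor, and
$$\mathsf E\,Y(W_1;W_2,\dots,W_m)=U_{W_1}T(U_{W_2}\otimes\dots\otimes U_{W_m})^T,\qquad\|r_{ab}\|^2\ge\sqrt{1+\varepsilon}.\tag{7}$$
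Let $\Sigma_t^\circ$ and $Q_t^\circ$ be given by (2) with $Y=U_*T(U_*^{\otimes(m-1)})^T$, and put $Q^\circ=(\Sigma^\circ_{t_0}/2m)^L$. These matrices are positive semidefinite.

The proof has three steps.

**(1)** The matrix $K_*$ has small Frobenius norm but keeps the signal in $Q^\circ$.

**(2)** The part of $T$ that $Q^\circ$ misses has squared norm at most about $d$ on any $d$-dimensional subspace.

**(3)** Unresolved clusters would force a larger norm, so each round resolves a constant fraction of them.

We state the lemmas here and prove them in the supplementary material. The first shows that $F$ suppresses the large singular values, which would otherwise dominate (3).

**Lemma 5.** *W.h.p., $\|F_cU_{V_c}T\|=\widetilde O(1)$ for every colour $c$.*

**Lemma 6.** *With probability at least $1-n^{-3+o(1)}-(\lambda_*/\lambda)^{2L}$,*
$$\|K_*\|\le R^{O(L)},\qquad\|K_*\|_F\le2^{1-L}\sqrt n,\qquad U_*^TK_*U_*\succeq U_*^TQ^\circ U_*-o(1)I .$$

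The constant $c_m$ enters through the Frobenius bound. The next two lemmas are deterministic. A *contraction* is a matrix of operator norm at most one.

**Lemma 7.** *Let $T'$ be the flattening of a symmetric tensor of order $m$. Suppose that $T'(H^{1/(m-1)})^{\otimes(m-1)}T'^T\preceq cH$ for some $H\succ0$. Then all contractions $X_1,\dots,X_m$ of rank at most $d$ satisfy*
$$\|X_1T'(X_2\otimes\dots\otimes X_m)^T\|_F^2\le cd .$$

**Lemma 8.** *For every small $\delta>0$ there are $J,t_0,\Lambda$, depending only on $m$ and $\delta$, with the following property. For large $n$ there is an orthogonal projection $P_0$ on $\mathbb R^k$ such that*

1. $I-P_0\preceq\delta\,(I+U_*^TQ^\circ U_*)$*;*
2. $\|XT(P_0X')^{\otimes(m-1)}\|_F^2\le(1+O_m(\delta))\,d$ *for all contractions $X,X'$ of rank at most $d$.*

Lemma 8 holds for every symmetric $T$, and it takes the place of an eigen-gap. We next describe one comparison. Call two clusters *adjacent* in a graph on nodes if some edge joins them.

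**Lemma 9.** *Suppose that $K\succeq0$ is determined before the call $\mathrm{Compare}(W,O,K)$, with $\|K\|\le R^{O(L)}$ and $\|K\|_F\le2^{1-L}\sqrt n$. Then w.h.p. any two nodes of $W$ in the same cluster are joined. Moreover, any clusters $a\ne b$ connected by at most $2q$ adjacencies satisfy*
$$r_{ab}\,(U_O^TKU_O\otimes I)\,r_{ab}^T\le2/\log n .$$

For a partition $\pi$ of $[k]$, let $P_\pi$ project onto the span of the vectors $\sum_{a\in\mathcal C}\sqrt{s_a}\,e_a$ with $\mathcal C\in\pi$. Let $d(\pi)=k-|\pi|$, the rank of $I-P_\pi$.

**Lemma 10.** *Let $\delta$ be small enough in terms of $m$ and $\varepsilon$. Let $\pi$ be a partition of $[k]$, and let $\pi'$ consist of the components of a graph on $[k]$. Suppose that all $a\neq b$ at distance at most $2q$ satisfy*
$$r_{ab}\big((U_*^TQ^\circ U_*+P_\pi)\otimes I\big)r_{ab}^T\le\delta\|r_{ab}\|^2.\tag{8}$$
*Then $d(\pi')\le d(\pi)/(1+\varepsilon/4)$.*

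**Proof of Theorem 1.** We work on the events of Lemmas 6 and 9. Inductively, the partition of $O_t$ splits no cluster, so it defines a partition $\pi_t$ of $[k]$. The projection $K_t$ has rank at most $k\le n/\omega$, so Lemma 9 applies to it. The matrix $U_{O_t}$ maps the range of $P_{\pi_t}$ onto that of $K_t$. By (6),
$$U_{O_t}^TK_tU_{O_t}\succeq P_{\pi_t}-o(1)I .$$

Apply Lemma 9 to both calls in round $t$. Together with Lemma 6 and $\|r_{ab}\|\ge1$, this gives (8) for $\pi=\pi_{t-1}$ and $\pi'=\pi_t$. By Lemma 10, $d(\pi_t)\le k(1+\varepsilon/4)^{-t}$. Hence $P_{\pi_t}=I$ after the last round.

Two distinct clusters adjacent in step 4 would now satisfy $(1-o(1))\|r_{ab}\|^2\le2/\log n$, contrary to (7). Thus $V_*$ is partitioned correctly. Every pair of nodes lies in $V_*$ in at least one of the three runs, and a union bound finishes the proof. ∎

## 5 Optimality of the threshold

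Let $\chi(a,b)=\mathbf 1\{a=b\}-1/k$. Project a standard Gaussian tensor orthogonally onto the symmetric tensors in $(\mathbf 1^\perp)^{\otimes m}$, and multiply by $\sqrt{m!}$. The resulting tensor $G$ sums to zero along each index, and
$$\mathsf E\,G_{a_1\dots a_m}G_{b_1\dots b_m}=\sum_{\pi\in S_m}\prod_l\chi(a_l,b_{\pi(l)}).\tag{9}$$
We take
$$B=\rho+\beta G,\qquad\beta^2=(1-\varepsilon)\,c_m\,\rho(1-\rho)\,k\,n^{-m/2},$$
for a suitable realization of $G$.

We use the following result of Schramm and Wein [20, Section 2.3]. Suppose that the $A_e$ are conditionally independent Bernoulli variables with random means $X_e\in[p_0,p_1]\subset(0,1)$, and let $x$ be a scalar function of the latent variables. Then every polynomial $p$ of degree at most $D$ satisfies
$$\mathsf E(p(A)-x)^2\ \ge\ \mathsf Ex^2-\sum_{|\alpha|\le D}\frac{\operatorname{cum}(x,(X_e)_{e\in\alpha})^2}{(p_0(1-p_1))^{|\alpha|}}.\tag{10}$$
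Here $\alpha$ ranges over sets of coordinates and cum is the joint cumulant. In [20], $x$ is a function of $X$; replacing $x$ by $\mathsf E[x\mid X]$ gives the form above.

For fixed $G$, let $\kappa_\alpha$ be the joint cumulant, over $\psi$, of $x=\chi(\psi_1,\psi_2)$ and $(G_{\psi(e)})_{e\in\alpha}$.

**Lemma 11.** *There is $C=C(m)$ such that, whenever $D\ge2$ and $2D^C\le\min\{k,\sqrt n/k\}$,*
$$\mathsf E_G\sum_{|\alpha|\le D}(c_mkn^{-m/2})^{|\alpha|}\kappa_\alpha^2\ \le\ 4D^C/n .$$

**Proof of Theorem 4.** With probability $1-o(1)$ we have $\max|G|=O(\sqrt{\log k})$. The lower bound on $\rho$ then makes every entry of $B$ equal to $(1+o(1))\rho$.

For a unit vector $u\perp\mathbf 1$, the norm $\|u^T\widehat G\|$ is a $\sqrt{m!}$-Lipschitz function of standard Gaussians. By (9), its second moment is $(1+o(1))k^{m-1}$. Gaussian concentration bounds its deviations by $O(\sqrt k)$ on a $1/4$-net of size $9^k$. Since $m\ge3$, with probability $1-o(1)$ all eigenvalues of $\widehat G\widehat G^T$ on $\mathbf 1^\perp$ are $(1+o(1))k^{m-1}$.

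Take $c=\gamma/(2C)$ and $D=\lfloor n^c\rfloor$. By Markov's inequality, some $G$ has both properties above and makes the sum in Lemma 11 at most $8D^C/n$. Fix this $G$.

The cluster sizes concentrate by Chernoff's bound, and $\Delta^2=(2+o(1))\beta^2$. Hence $\Gamma_n=(1+o(1))\beta^2n^m/k$, which proves the first claim. For large $n$ we have $\beta^2/(p_0(1-p_1))\le c_mkn^{-m/2}$. By multilinearity and shift invariance of cumulants, the sum in (10) is therefore at most $8D^C/n$. This is at most $n^{-1/2}\mathsf Ex^2$, because $\mathsf Ex^2\ge1/(2k)$. ∎

## 6 Concluding remarks

Separation of the clusters suffices for efficient exact recovery down to $\Gamma_n=c_m\sigma^2n^{m/2}$, whatever the spectrum of the model. For $n^\gamma\le k\le n^{1/2-\gamma}$, this value is also the worst-case barrier for low-degree polynomials. The result is asymptotic. The constants $t_0$ and $n_0$ are very large, and Algorithm 1 is not proposed as a practical replacement for the method of [1]. We make no claim of optimality for bounded $k$, for $k\ge\sqrt n$, or for very unequal clusters.

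## References

[1] D. Ghoshdastidar and A. Dukkipati. Consistency of spectral partitioning of uniform hypergraphs under planted partition model. *NIPS*, 2014.

[2] D. Ghoshdastidar and A. Dukkipati. Consistency of spectral hypergraph partitioning under planted partition model. *Ann. Statist.*, 2017.

[3] S. Cole and Y. Zhu. Exact recovery in the hypergraph stochastic block model: a spectral algorithm. *Linear Algebra Appl.*, 2020.

[4] Q. Zhang and V. Y. F. Tan. Exact recovery in the general hypergraph stochastic block model. arXiv:2105.04770.

[5] I. Dumitriu and H. Wang. Optimal and exact recovery on the general nonuniform hypergraph stochastic block model. arXiv:2304.13139.

[6] Z. T. Ke, F. Shi and D. Xia. Community detection for hypergraph networks via regularized tensor power iteration. arXiv:1909.06503.

[7] R. Han, Y. Luo, M. Wang and A. R. Zhang. Exact clustering in tensor block model: statistical optimality and computational limit. *J. R. Stat. Soc. B*, 2022.

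[8] Y. Zhou and Y. Chen. Heteroskedastic tensor clustering. arXiv:2311.02306.

[9] I. Välimaa and L. Leskelä. Consistent spectral clustering in sparse tensor block models. arXiv:2501.13820, version of December 2026.

[10] D. Kunisky. Low coordinate degree algorithms II: categorical signals and generalized stochastic block models. arXiv:2412.21155.

[11] B. Even, C. Giraud and N. Verzelen. Computation-information gap in high-dimensional clustering. *COLT*, 2024.

[12] G. Ben Arous, D. Z. Huang and J. Huang. Long random matrices and tensor unfolding. arXiv:2110.10210.

[13] H. Lebeau, F. Chatelain and R. Couillet. A random matrix approach to low-multilinear-rank tensor approximation. arXiv:2402.03169.

[14] A. S. Wein, A. El Alaoui and C. Moore. The Kikuchi hierarchy and tensor PCA. arXiv:1904.03858.

[15] V. Bonzom, R. Gurau, A. Riello and V. Rivasseau. Critical behavior of colored tensor models in the large $N$ limit. *Nucl. Phys. B*, 2011.

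[16] A. Moitra and A. S. Wein. Spectral methods from tensor networks. arXiv:1811.00944.

[17] M. Ouerfelli, M. Tamaazousti and V. Rivasseau. Random tensor theory for tensor decomposition. *AAAI*, 2022.

[18] S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

[19] N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM*, 1995.

[20] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022. arXiv:2008.02269.

[21] E. M. Stein. Interpolation of linear operators. *Trans. Amer. Math. Soc.*, 1956.

[22] J. H. Ward. Hierarchical grouping to optimize an objective function. *J. Amer. Statist. Assoc.*, 1963.

[23] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[24] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.

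# Supplementary material

We write $\|G\|_{2,\infty}$ for the largest Euclidean norm of a row of $G$. Two tools are used repeatedly.

**Lemma A.** *Let $E,E'$ be independent matrices with at most $n$ rows and $n^{m-1}$ columns. Suppose that their entries are independent, centred, bounded by $1$, and of variance at most $\sigma^2$. Let $G,K$ be fixed, and let $X,X'$ be fixed contractions of rank at most $r\le n$. Except with probability $n^{-C}$, for any prescribed constant $C$,*
$$\|X^TEG\|=\widetilde O\big(\sigma\sqrt r\,\|G\|+\sigma\|G\|_F+\|G\|_{2,\infty}\big),\tag{11}$$
$$\|EG\|=\widetilde O\big(\zeta\sqrt\lambda\,\|G\|\big)\quad\text{if }\operatorname{rank}G\le n,\tag{12}$$
$$\|X^TEKE'^TX'\|=\widetilde O\big(\sigma^2\sqrt r\,\|K\|_F+\zeta^2\lambda\|K\|\big).\tag{13}$$

*Proof.* Consider independent centred matrices of dimensions polynomial in $n$, with norms at most $b$, and with both matrix variances of their sum at most $v$. The matrix Bernstein inequality [23] bounds the norm of the sum by $O(\sqrt{v\log n}+b\log n)$ with the stated probability. For $X^TEG$ we may take $v=\sigma^2\max\{r\|G\|^2,\|G\|_F^2\}$ and $b=\|G\|_{2,\infty}$. This proves (11), and (12) follows from (5).

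For (13), condition on $E'$ and put $G=KE'^TX'$. By (11), $\|G\|=\widetilde O((\sigma\sqrt r+1)\|K\|+\sigma\|K\|_F)$. Also $\|G\|_F\le\sqrt r\|G\|$. Applying (12) to each row gives $\|G\|_{2,\infty}=\widetilde O(\zeta\sqrt\lambda\|K\|)$. Now apply (11) to $E$, and use (5) and $\zeta\sqrt\lambda\ge1$. ∎

**Lemma B.** *For $l=0,1$ let $\mathcal Y_l=U_lSV^T+\mathcal E_l$, where $S\succeq0$ is $k\times k$, $V^TV=I$ and $\|U_l^TU_l-I\|\le1/10$. Suppose that $\|\mathcal E_lV\|\le\sqrt\nu/10$ and $\|\mathcal E_0\mathcal E_1^T\|\le\nu$. Let $P$ project onto the $k$ leading left singular vectors of $\mathcal Y_0\mathcal Y_1^T$. Then for every unit $u\in\mathbb R^k$ there is $x=Px$ with $\|x\|\le2$ and $\|S(U_0^Tx-u)\|=O(\sqrt\nu)$.*

*Proof.* Let $\Theta$ be the spectral projection of $S$ on $[\sqrt\nu,\infty)$, and put $\widetilde U_l=U_l+\mathcal E_lV(S\Theta)^\dagger$. The singular values of $\widetilde U_l$ lie in $[0.8,1.2]$. We have
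$$\mathcal Y_lV\Theta=\widetilde U_lS\Theta,\qquad\mathcal Y_l(I-V\Theta V^T)=U_lS(I-\Theta)V^T+\mathcal E_l(I-V\Theta V^T).$$
Hence $\mathcal Y_0\mathcal Y_1^T$ is within $O(\nu)$ of $\widetilde U_0S^2\Theta\widetilde U_1^T$. The latter has rank at most $k$, so $\|(I-P)\widetilde U_0S^2\Theta\|=O(\nu)$.

Take $x=P\widetilde U_0(\widetilde U_0^T\widetilde U_0)^{-1}u$. Then $\|S^2\Theta(\widetilde U_0^Tx-u)\|=O(\nu)$, and so $\|S\Theta(\widetilde U_0^Tx-u)\|=O(\sqrt\nu)$. The claim follows because $S\Theta(\widetilde U_0-U_0)^T$ and $S(I-\Theta)$ both have norm at most $\sqrt\nu$. ∎

Below, the letter $E$ denotes the centred part of a rescaled matrix $Y(\cdot)$. The rescaling factor is $\widetilde O(\lambda^{-1/2})$ when only auxiliary blocks and $V_*$ occur. Each colour class contributes a further factor $O(\sqrt R)$.

**Proof of Lemma 5**

Take the polar decomposition $T(U_{W_2}\otimes\dots\otimes U_{W_m})^T=SV^T$, and write $Y_c=Y(V_c;W_2,\dots,W_m)$. By Lemma A, the norms $\|E_0V\|$, $\|E_1V\|$ and $\|E_cV\|$ are $o(1)$, and $\|E_0E_1^T\|=\widetilde O(1)$.

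Before rescaling, $E_0^TP$ has rank at most $k\le|V_c|$, norm $\widetilde O(\sigma n^{(m-1)/2}+1)$, and row norms $\widetilde O(\zeta\sqrt\lambda)$. It is independent of $E_c$. So (11) with $r=|V_c|$ gives
$$\|E_cE_0^TP\|=\widetilde O(\sigma^2n^{m/2}/\lambda+\sqrt R\,\zeta)=\widetilde O(1).$$

Apply Lemma B with $\nu=\widetilde O(1)$. For every unit $u$, the corresponding $x$ satisfies $V^TY_0^Tx=Su+\widetilde O(1)$. Put $N=F_cY_cV=F_cU_{V_c}S+o(1)$. By the definition of $\Pi_c$,
$$0=F_cY_cY_0^Tx=NV^TY_0^Tx+F_cE_c(I-VV^T)E_0^Tx .$$
Thus $\|NS\|\le\widetilde O(1)(1+\|N\|)$. On the other hand, $\|N\|^2=\|NN^T\|\le2\|NS\|+o(1)\|N\|$. It follows that $\|N\|=\widetilde O(1)$. Finally, $TT^T\preceq2S^2$ by (6). ∎

**Proof of Lemma 6**

Condition on step 1, which uses no hyperedge inside $V_*$, and assume the conclusion of Lemma 5. For a coloured link, chain or diagram with value $v$, define two variants. In $v^\circ$, replace each $Y$ by the expression in (7); this makes sense for non-injective colourings too. In $v^\bullet$, replace $Y$ by $E$, $F_x$ by $I$, and $\Pi_x$ by $0$.

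*Single terms.* For an injective colouring and fixed contractions $X,X'$ of rank at most $k$, we claim that w.h.p.
$$\|v\|,\|v^\bullet\|\le R^{O(L)},\qquad\|X^T(v-v^\circ)X'\|\le R^{O(L)}\zeta,\qquad n^{-1/2}\|v-v^\bullet\|_F\le R^{O(L)}\zeta.\tag{14}$$
We also have $\|v^\circ\|\le(\log n)^{O(L)}$ for every colouring, by Lemma 5.

A diagram is built in $O(L)$ steps. It is enough to check that each step multiplies the product of the prefactors of its constituents by $R^{O(1)}$. Different hyperedges of a diagram have different colour sets, so the constituents are independent. Empty chains and idle links satisfy (14), since $\operatorname{rank}\Pi_x\le k\le\zeta^2n$.

For a product of links, telescope the two differences. A typical term for the middle bound is
$$X^Tv_1^\circ\cdots v_{i-1}^\circ\,(v_i-v_i^\circ)\,v_{i+1}\cdots v_jX'.$$
Its outer factors have rank at most $k$ and are independent of $v_i$, so the induction hypothesis applies.

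For an active link, write $v=F_x(M+E)K(M'+E')^TF_y$. Here $K=\bigotimes_lv_l$, and the means $M,M'$ have rank at most $k$. By Lemma 5, $F_xM$ and $F_yM'$ have norm $\widetilde O(1)$. The terms of $v$ are controlled as follows.

- By (12), the two mixed terms have norm at most $R^{O(1)}\zeta\|K\|$.
- By (13) and $\|K\|_F\le n^{(m-1)/2}\|K\|$, the matrix $EKE'^T$ has norm at most $R^{O(1)}\|K\|$. Between contractions of rank at most $k$, its norm is at most $R^{O(1)}\zeta\|K\|$.
- The term $F_xMKM'^TF_y$ depends on $v_l$ only through $U_{V_{x_l}}^Tv_lU_{V_{y_l}}$. The induction hypothesis compares this with its counterpart for $v_l^\circ$.

These facts give the bound on $\|v\|$ and the middle bound, and (13) gives the bound on $\|v^\bullet\|$ in the same way. For the last bound, $v-EKE'^T$ has rank $O(k)$ and norm at most $R^{O(1)}\|K\|$. With $K^\bullet=\bigotimes_lv_l^\bullet$, (13) also gives
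$$\|E(K-K^\bullet)E'^T\|\le R^{O(1)}\big(n^{-(m-1)/2}\|K-K^\bullet\|_F+\zeta^2\|K-K^\bullet\|\big).$$
Telescoping the Kronecker product completes the proof of (14). There are $n^{o(1)}$ coloured diagrams, so a union bound covers them all. In particular, $\|Q\|\le R^{O(L)}$.

*The signal.* The blocks of $U_*$ are $R^{-1/2}U_{V_c}$. Hence
$$U_*^TQU_*=\sum_\tau w(\tau)\,R^{-(m\ell+1)}\sum_{\text{injective}}U_{V_x}^T\,v\,U_{V_y},$$
where $x,y$ are the terminals. By (14), replacing $v$ by $v^\circ$ costs $o(1)$. Non-injective colourings form a fraction $O(L^2/R)$ of all colourings, and there are $e^{O(L)}$ diagrams. Including these colourings therefore costs $(\log n)^{O(L)}/R=o(1)$. The sum over all colourings is the block expansion of $U_*^TQ^\circ U_*$. So $\|U_*^T(Q-Q^\circ)U_*\|=o(1)$.

*The noise.* Define $Q^\bullet$ by (3) with the values $v^\bullet$. By (14), $\|Q-Q^\bullet\|_F\le2^{-L}\sqrt n$. Only diagrams without idle links contribute to $Q^\bullet$. Each entry is a sum, over embeddings of diagrams in $V_*$, of products of $2\ell$ independent centred variables. Two such products are orthogonal unless the embedded hypergraphs coincide.

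An embedded hypergraph with its terminals determines the diagram and the embedding, up to the order of the chains in each link. Indeed, an active link has $m-1\ge2$ internally disjoint routes between its terminals. So the junctions of a sequence of links are exactly the vertices that separate its terminals. Deleting the two terminals and outer hyperedges of a link leaves its chains as components, and the argument recurses.

Each monomial thus occurs $((m-1)!)^\ell$ times, always with the same weight. A diagram has at most $|V_*|^{m\ell+1}$ embeddings, and each variable has variance at most $\sigma^2(Rn/|V_*|)^m/\mu$. Consequently
$$\mathsf E\|Q^\bullet\|_F^2\le n\sum_{\tau\text{ without idle links}}w(\tau)^2z^{\ell(\tau)},\qquad z=\frac{(m-1)!\,\sigma^4n^{2m}}{|V_*|^m\mu^2}.$$
Put $z_c=m^m/(m-1)^{m-1}$. Then $z/z_c=(1+o(1))(1+\varepsilon)(\lambda_*/\lambda)^2\le1$.

Let $x_t$ and $y_t$ be the corresponding sums over chains and links of depth $t$. They satisfy
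$$x_0=w_0^2,\qquad y_t=zx_t^{m-1},\qquad x_{t+1}=\sum_{j\le J}w_j^2y_t^j .$$
Since $\sum_{j\ge0}w_j^2m^j=1-1/m$, induction gives $x_t\le1-1/m$ and $y_t\le mz/z_c\le m$. Using $m\ge3$ and $\varepsilon\le1$, we obtain
$$\mathsf E\|Q^\bullet\|_F^2\le n\big(y_{t_0}/4m^2\big)^L\le n\,4^{-L}(\lambda_*/\lambda)^{2L}.$$
Markov's inequality now gives $\|Q\|_F\le2^{1-L}\sqrt n$ with the stated probability. Passing from $Q$ to $K_*$ increases neither norm, and $K_*\succeq(Q+Q^T)/2$. ∎

**Proof of Lemma 7**

Regard $T'$ as a vector in $(\mathbb C^k)^{\otimes m}$. For $a\in\mathbb R^m$, let
$$\varphi(a)=\sup\big\|(X_1H^{a_1}\otimes\dots\otimes X_mH^{a_m})T'\big\|,$$
where the supremum is over complex contractions of rank at most $d$.

For fixed $X_l$ and $a,a'\in\mathbb R^m$, the map $z\mapsto\big(\bigotimes_lX_lH^{(1-z)a_l+za'_l}\big)T'$ is analytic and bounded on the strip $0\le\operatorname{Re}z\le1$. Imaginary powers of $H$ are unitary and can be absorbed into the $X_l$. The three-lines theorem therefore shows that $\varphi$ is log-convex.

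The hypothesis says that $H^{-1/2}T'(H^{1/(2m-2)})^{\otimes(m-1)}$ has operator norm at most $\sqrt c$. Since $\|X_1\|_F\le\sqrt d$, we get $\varphi(a)\le\sqrt{cd}$ at
$$a=\Big(-\frac12,\ \frac1{2m-2},\ \dots,\ \frac1{2m-2}\Big).$$
By symmetry of $T'$, the same bound holds at all $m$ cyclic shifts of $a$. Their average is $0$, so $\varphi(0)\le\sqrt{cd}$. ∎

**Proof of Lemma 8**

Put $p=1/(m-1)$.

*Choice of $J$.* The weights $(w_j)_{j\ge0}$ sum to $1$ and have mean $p$. By the AM–GM inequality, $\sum_{j\ge0}w_jy^j\ge y^p$ for $y\ge0$. For $y\ge m^4$, the term $w_1y$ alone is at least $y^p$. By compactness of $[0,m^4]$, some $J$ therefore gives $f(y)\ge(1-\delta/2)y^p$ for all $y\ge0$. Since also $f\ge1/2$, there is $\eta\in(0,1)$ with
$$f(y)\ge(1-\delta)(y+2\eta)^p\qquad(y\ge0).\tag{15}$$

*A fixed point.* Let $\theta=(1-2\delta)^{m-1}/(1+\delta)$ and $\Lambda_0=12m/\delta$. Choose $\Lambda_1\ge\Lambda_0/\delta$ so large that
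$$\Lambda_0\le\delta^2\,\theta\,(\delta\Lambda_1/2)^p\,\eta^{p(m-2)}.\tag{16}$$
Set $\Lambda=4\Lambda_1/\delta$ and $t_0=\lceil1+\Lambda_1/\eta\rceil$. Define
$$\Phi(H)=\theta\,T(H^p)^{\otimes(m-1)}T^T,\qquad g(y)=\frac y{1+y/\Lambda_1},\qquad H_0=\eta I,\quad H_{t+1}=\eta I+g(\Phi(H_t)).$$
The functions $y^p$ and $g$ are operator monotone. Hence $H_t$ increases to a fixed point $H\preceq(\eta+\Lambda_1)I$.

For $c\in[0,1]$ we have $\Phi(cH)=c\Phi(H)$ and $g(cy)\ge cg(y)$. So $H_t\succeq cH$ implies
$$H_{t+1}\succeq cH+(1-c)\eta I\succeq\Big(c+\frac{(1-c)\eta}{\eta+\Lambda_1}\Big)H .$$
It follows that $H_{t_0+1}\succeq H/2$.

*Comparison with (2).* We show by induction that, for $t\le t_0$,
$$U_*^TQ_t^\circ U_*\succeq(1-2\delta)H_t^p,\qquad\Sigma_t^\circ\succeq N_t:=U_*(H_{t+1}-\eta I)U_*^T.\tag{17}$$
The first inequality holds at $t=0$ by (15). Suppose that it holds at $t$. Using $g(y)\le y$ and $\|N_t\|\le2\Lambda_1$, we get
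$$\Sigma^\circ_t\succeq(1+\delta)FN_tF+\Lambda\Pi\succeq(1+\delta)FN_tF+(1+1/\delta)\Pi N_t\Pi\succeq N_t .$$
The last step uses $F+\Pi=I$. By (15) and operator monotonicity,
$$Q^\circ_{t+1}\succeq(1-\delta)(U_*H_{t+1}U_*^T)^p .$$
The spectrum of $H_{t+1}$ lies in the fixed interval $[\eta,\eta+\Lambda_1]$, and $U_*$ is within $o(1)$ of an isometry. This gives the first inequality of (17) at $t+1$.

*The projection.* Let $P_0$ and $P_1$ be the spectral projections of $\Phi(H)$ on $[0,\Lambda_0]$ and $[0,\delta\Lambda_1]$. Since $H=\eta I+g(\Phi(H))$, they commute with $H$, and
$$H\succeq\tfrac12\Lambda_0(I-P_0),\qquad H\succeq\tfrac12\delta\Lambda_1(I-P_1),\qquad P_1\Phi(H)P_1\preceq(1+\delta)H .\tag{18}$$

The scalar inequality $y\le2m(1+(y/2m)^L)$ gives $\Sigma^\circ_{t_0}\preceq2m(I+Q^\circ)$. By (17) and (6), for large $n$,
$$H\preceq2H_{t_0+1}\preceq6m(I+U_*^TQ^\circ U_*).$$
With (18), this proves the first claim.

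For the second claim, put $T'=P_1TP_1^{\otimes(m-1)}$. Since $P_1P_0=P_0$,
$$XT(P_0X')^{\otimes(m-1)}=XT'(P_0X')^{\otimes(m-1)}+X(I-P_1)T(P_0X')^{\otimes(m-1)} .$$
By (18) and $P_1H^pP_1\preceq H^p$, Lemma 7 applies to $T'$ with $c=(1+\delta)/\theta$. The first term thus has Frobenius norm at most $(1+O_m(\delta))\sqrt d$.

Flatten the second term along its second index. By symmetry of $T$, its Frobenius norm is at most $\sqrt d\,\|P_0T((I-P_1)\otimes I)\|$. By (18) and $H\succeq\eta I$,
$$\theta\,(\delta\Lambda_1/2)^p\,\eta^{p(m-2)}\,\|P_0T((I-P_1)\otimes I)\|^2\le\|P_0\Phi(H)P_0\|\le\Lambda_0 .$$
So (16) bounds the second term by $\delta\sqrt d$. ∎

**Proof of Lemma 9**

Every hyperedge read in a repetition meets its block $W_2$, which is used nowhere else. The repetitions are therefore independent of each other and of the past.

*Voting.* In one repetition, put $M=T(U_O\otimes U_{W_2}\otimes\dots\otimes U_{W_{m-1}})^T$. Given $\widehat V$, a node $i$ of cluster $a$ has mean $\bar z_a=s_a^{-1/2}e_a^TM\widehat V$, and $\mathsf E\|z_i-\bar z_a\|^2=\widetilde O(\sigma^2k/\lambda)$. So $\|z_i-\bar z_a\|>\xi$ has probability $\widetilde O(2^{-L/2})$.

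By the binomial tail bound, w.h.p. this happens to each node in at most a fraction $1/(9q)$ of the repetitions. Nodes in the same cluster are then joined. Adjacent clusters have means within $4\xi$ in all but a fraction $4/(9q)$ of the repetitions. Hence, if $a$ and $b$ are connected by at most $2q$ adjacencies, some repetition has $\|\bar z_a-\bar z_b\|\le8q\xi$. In that repetition, with $u=u_{ab}$,
$$\|u^TM\widehat V\|\le8q\xi\sqrt{s_{\max}}.\tag{19}$$

*The projection keeps the signal.* Write $M\widetilde K^{1/2}=SV^T$ in polar form. By Lemma A, w.h.p. in every repetition Lemma B applies to $\mathcal Y_l=Y_l\widetilde K^{1/2}$ with $\nu=2^{-L/2}$, and
$$\|E_0\widetilde K\|\le R^{O(L)}\zeta+\widetilde O\big(2^{-L}\sigma n^{(m-1)/2}\lambda^{-1/2}\big).$$

Suppose that $\|Su\|^2>1/\log n$. Take $x$ from Lemma B and put $y=\widetilde KY_0^Tx$, which lies in the range of $\widehat V$. Then
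$$u^TMy=(Su)^T\big(SU_0^Tx+V^T\widetilde K^{1/2}E_0^Tx\big)\ge\tfrac12\|Su\|^2,$$
$$\|y\|\le2\|K\|^{1/2}\|Su\|+2\|E_0\widetilde K\| .$$
By (5), $\xi\sqrt{s_{\max}}\le2^{L/4}\zeta$. By (4), $\xi\sqrt{s_{\max}}\cdot\sigma n^{(m-1)/2}\lambda^{-1/2}=\widetilde O(2^{L/4})$. Combining these bounds with (19) gives
$$\|Su\|^2\le R^{O(L)}\zeta\,(1+\|Su\|)+\widetilde O(2^{-3L/4}),$$
which contradicts $\|Su\|^2>1/\log n$.

Finally, (6) gives $r_{ab}(U_O^TKU_O\otimes I)r_{ab}^T\le2\|Su\|^2$. ∎

**Proof of Lemma 10**

Take a rooted spanning forest of the graph. It has $d(\pi')$ edges. As in Baker's shifting argument [24], delete the edges whose depth lies in the least frequent residue class modulo $q$. The remaining trees have diameter at most $2q$. They form a partition $\pi''$ with $d(\pi'')\ge(1-\delta)d(\pi')$.

Put $X'=I-P_\pi$. Let $a\ne b$ lie in one part of $\pi''$, and write $r=r_{ab}$. By (8) and the first claim of Lemma 8,
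$$\|r(P_\pi\otimes I)\|^2\le\delta\|r\|^2,\qquad\|r((I-P_0)\otimes I)\|^2\le2\delta\|r\|^2 .$$
Since $I-P_0X'=P_\pi+(I-P_0)X'$, it follows that $\|r((I-P_0X')\otimes I)\|\le3\sqrt\delta\|r\|$. The tensor $r$ is symmetric, so the same bound holds in each of its indices. Telescoping and (7) give
$$\|r(P_0X')^{\otimes(m-1)}\|^2\ge(1-3m\sqrt\delta)^2\sqrt{1+\varepsilon}.$$

Write $s_{\mathcal C}=\sum_{a\in\mathcal C}s_a$. The formula for a weighted variance in terms of pairwise differences reads
$$I-P_{\pi''}=\sum_{\mathcal C\in\pi''}\ \sum_{\{a,b\}\subset\mathcal C}\frac{s_a+s_b}{s_{\mathcal C}}\,u_{ab}u_{ab}^T .$$
Its coefficients sum to $d(\pi'')$. With the second claim of Lemma 8, we obtain
$$(1-3m\sqrt\delta)^2\sqrt{1+\varepsilon}\;d(\pi'')\le\|(I-P_{\pi''})T(P_0X')^{\otimes(m-1)}\|_F^2\le(1+O_m(\delta))\max\{d(\pi),d(\pi'')\}.$$
For small $\delta$ this forces $d(\pi'')\le d(\pi)$. Since $\sqrt{1+\varepsilon}>1+\varepsilon/4$, a small enough $\delta$ then gives $d(\pi')\le d(\pi)/(1+\varepsilon/4)$. ∎

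**Proof of Lemma 11**

In this proof, implied constants depend only on $m$. The *cycle rank* of a multigraph is its number of edges, minus its number of vertices, plus its number of components.

Give each hyperedge $m$ *slots*. A *pairing* $\mathfrak w$ groups the hyperedges in pairs and matches the slots of one member bijectively with those of the other. Two matched slots form a *strand*. Given another perfect matching $\mathfrak m$ of the slots, the cycles of $\mathfrak m\cup\mathfrak w$ are the *faces*. The *incidence multigraph* has the pairs and the faces as vertices, and each strand joins its pair to its face. Call $(\mathfrak m,\mathfrak w)$ a *tree* if this multigraph is a tree. We need three facts, of which the first is a form of the melonic count in [15].

*Fact 1. On $\ell$ labelled hyperedges with labelled slots there are at most $\ell!\,m!^\ell c_m^{-\ell}$ trees.*

Let $\ell=2j>0$. There are $\ell!\,m!^j/(2^jj!)$ pairings; fix one. A tree has $(m-1)j+1$ faces. Choosing $\mathfrak m$ with a direction on each face is the same as choosing a permutation of the $mj$ strands with a direction on each strand. So the number of trees is $2^{j-1}$ times the number of permutations that give a tree.

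Root the incidence tree at the face of a fixed strand. Each pair then has an *entry* strand pointing towards the root. Attach each pair, except that of the fixed strand, as a child to the strand preceding its entry strand. This gives an $m$-ary tree on $j$ labelled nodes which, with the entry strands, determines the permutation. There are at most $j!\binom{mj}{j}\le j!\,(m^m/(m-1)^{m-1})^j$ such trees and $m^j$ choices of entry strands. Multiplying these counts proves the fact.

*Fact 2. In a tree, $\mathfrak m$ determines $\mathfrak w$.*

With one pair, $\mathfrak w=\mathfrak m$. Otherwise some pair $\{e,e'\}$ has $m-1$ leaf faces, so $\mathfrak m$ matches $m-1\ge2$ slots of $e$ to slots of $e'$. Let $(\mathfrak m,\mathfrak w')$ be another tree. The strands of any pair lie in distinct faces. If $e$ and $e'$ were in different pairs of $\mathfrak w'$, these pairs would share two faces and create a cycle.

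So $\mathfrak w'$ pairs $e$ with $e'$. Distinctness of the faces forces it to agree with $\mathfrak w$ on $m-1$ strands, and hence on the last. Delete $e$ and $e'$, and match the two freed slots. Both structures remain trees, and induction applies.

*Fact 3. If the incidence multigraph has cycle rank $t$ and $c$ components, then changing $\mathfrak m$ on $O(t+c)$ slots produces a tree.*

Take a strand $\{x,y\}$ on a cycle of the incidence multigraph. Replace $\{x,\mathfrak m(x)\}$ and $\{y,\mathfrak m(y)\}$ by $\{x,y\}$ and $\{\mathfrak m(x),\mathfrak m(y)\}$. The strand moves to a new leaf face, so the cycle rank drops by one and no new component appears. Once a forest is reached, exchanging partners between two matching edges in different components merges those components.

*Reduction to moments.* We have $\kappa_\emptyset=0$. Let $\alpha$ have $\ell\ge1$ hyperedges, and add the edge $e_0=\{1,2\}$, representing $x$, to obtain $\bar\alpha$. If $\bar\alpha$ is disconnected, then $\kappa_\alpha=0$ by independence. The tensors $G$ and $\chi$ have zero marginals, so the moment of any set of edges with a vertex of degree one vanishes. We may therefore assume that $\bar\alpha$ is connected with minimum degree at least two.

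Let $\bar\alpha$ have $v$ vertices, and put
$$h=\sum_i(\deg i-2)=m\ell+2-2v .$$
Call a vertex *plain* if it has degree two and is not $1$ or $2$. At most $3h+2$ slots lie at other vertices.

The cumulant is a sum over partitions of the edges of $\bar\alpha$. A partition with $b$ blocks contributes $(-1)^{b-1}(b-1)!$ times the product of the moments of its blocks. In a nonzero term, two edges meeting at a vertex of degree two lie in one block. This ties the edges into at most $3h+1$ groups, so the absolute values of the relevant coefficients sum to $D^{O(h+1)}$.

Fix such a partition, and give each block its own copies of its vertices. The resulting hypergraph has $v'\ge v$ vertices and at most $1+v'-v$ components. No plain vertex is split. The squared product of moments is the moment of two disjoint copies of this hypergraph.

Average over $G$ by Wick's formula and (9). This gives a sum over pairings $\mathfrak w$ of the $2\ell$ hyperedges. Each term is $\mathsf E_\psi\prod\chi(\psi_i,\psi_j)$ over the edges of a multigraph on $2v'$ vertices. Its edges are the strands and the two copies of $e_0$. Call its components faces, let $\phi$ be their number, and define the incidence multigraph as before.

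Expand $\chi$ in the characters of $\mathbb Z_k$. The term equals $k^{-\#\text{edges}}$ times the number of nowhere-zero $\mathbb Z_k$-flows, so it lies in $[0,k^{\phi-2v'}]$. Suppose that the incidence multigraph has cycle rank $t$. It has at most $2(1+v'-v)$ components, so
$$\phi-2v'\le(m-1)\ell+2(1+v'-v)-t-2v'=h-\ell-t.\tag{20}$$

*Rewiring.* Put $g=h+t+1$. Let $\mathcal H$ be a nonempty union of pairs of $\mathfrak w$. Match two slots of $\mathcal H$ if they share a plain vertex, and suppose that $a$ slots remain unmatched. Deleting pairs and splitting faces do not increase the cycle rank. Completing the matching arbitrarily raises it by at most $a/2$.

Every component contains one of the $a$ slots, because $\bar\alpha$ is connected and contains $e_0$. By Fact 3, there is therefore a tree $(\mathfrak m,\mathfrak w|_{\mathcal H})$ in which $\mathfrak m$ follows the plain vertices on all but $O(t+a)$ slots.

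*Counting pairings.* Let $\mathcal H$ consist of all $2\ell$ hyperedges, so that $a=O(h+1)$. There are $D^{O(g)}$ possible matchings $\mathfrak m$, and each determines $\mathfrak w$ by Fact 2. Call $\alpha$ *$t$-admissible* if some partition admits a pairing of cycle rank $t$. By (20),
$$\mathsf E_G\kappa_\alpha^2\le\sum_{t:\ \alpha\text{ is }t\text{-admissible}}D^{O(g)}k^{h-\ell-t}.\tag{21}$$

*Counting admissible sets.* Suppose that $r$ pairs of $\mathfrak w$ join the two copies. A face with only plain vertices is a cycle, so it contains an even number of strands between the copies. There are $O(h+1)$ other faces. The $mr$ strands of these pairs thus meet at most $mr/2+O(h+1)$ faces. The cycle rank of this subgraph is at most $t$, so
$$t\ge mr-r-mr/2-O(h+1).$$
Since $m\ge3$, we get $r=O(g)$.

Now let $\mathcal H$ consist of the other $\ell-r$ hyperedges of the first copy, so that $a=O(g)$. All but $O(g)$ slots of $\alpha$ are then grouped into vertices by the matching of a tree on $\ell-r$ hyperedges. This also holds trivially if $r=\ell$. The exceptional slots, their grouping and the positions of nodes $1$ and $2$ can be specified in $D^{O(g)}$ ways.

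By Fact 1, there are at most $D^{O(g)}\ell!\,m!^\ell c_m^{-\ell}$ resulting patterns on labelled hyperedges and slots. Each pattern has at most $n^{v-2}$ embeddings, and each $\alpha$ arises $\ell!\,m!^\ell$ times. So the number of $t$-admissible $\alpha$ with given $\ell$ and $h$ is at most
$$D^{O(g)}c_m^{-\ell}\,n^{(m\ell-h)/2-1}.$$

Multiply this by (21) and by $(c_mkn^{-m/2})^\ell$. All factors exponential in $\ell$ cancel. Summing over $\ell\le D$, $h$ and $t$ gives at most
$$\frac{D^C}n\sum_{h,t\ge0}\Big(\frac{D^Ck}{\sqrt n}\Big)^h\Big(\frac{D^C}k\Big)^t\le\frac{4D^C}n .\qquad∎$$

**Proof of Corollary 2**

The condition $\delta_n>0$ and (1) give $\Gamma_n\ge\lambda_k(C_n)>2n^{m-1}$. For $\lambda=n^{m-1}$ and $m\ge3$, we have $\lambda_*/\lambda=O(n^{-1/2})$. Also $ks_{\max}/n\le n/\omega$. So (4) holds for large $n$, and the failure probability in Theorem 1 is $O(n^{-2})$. The Borel–Cantelli lemma gives the claim. ∎

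**Proof of Corollary 3**

Here $\Gamma_n=(1+o(1))\,n^m\Delta^2/(2k)\ge(1+\varepsilon/3)\lambda_*$ for large $n$, and $ks_{\max}=(1+o(1))n$. Apply Theorem 1 with $\varepsilon/3$ in place of $\varepsilon$ and $\lambda=(1+\varepsilon/3)\lambda_*$. ∎
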